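# Admissible Discontinuities of the Constraint Mapping in Quasi-Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which jumps of the constraint mapping preserve the solvability of quasi-equilibrium problems on a compact convex subset of a Banach space. A jump is a pair formed by a value and a different Hausdorff limit of nearby values. Consider problems with nonempty closed convex constraint sets, a closed fixed point set, a continuous equilibrium bifunction convex in its second variable, and a continuous marginal function. All such problems with jumps in a prescribed class are solvable if and only if each pair in the class has a convex union. The proof rests on a dimension-free stable form of the Klee–Berge intersection theorem and on a new selection theorem. If the unions fail to be convex by at most $\eta$, approximate fixed points exist for every tolerance above $16\eta$. For Ky Fan bifunctions with a closed optimality set, approximate solutions exist for every tolerance above $\eta(3+7\ln(\Delta/\eta))$, where $\Delta\ge\eta$ bounds the diameter. The logarithm cannot be removed.

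**Keywords** Quasi-equilibrium problem · Discontinuous constraints · Upper semicontinuous selection · Approximate convexity · Approximate solution

**Mathematics Subject Classification** 47J20 · 49J53 · 54C65 · 52A35

## 1 Introduction

The quasi-equilibrium problem is the version of the Ky Fan inequality [1] in which the constraint set depends on the unknown. Since the work of Mosco [2], its existence theory has followed two lines. The first assumes that the constraint mapping is upper semicontinuous and imposes a closedness condition on the marginal function, see [3, Chap. 6]. The second assumes that the mapping is lower semicontinuous and has a closed fixed point set, see [4–6].

Alleche and Rădulescu [7] treat the problem both by the Kakutani theorem and by the Michael selection theorem. They then extend the study of approximate solutions in [8] to sub-lower semicontinuous mappings, at the price of a strong hypothesis linking the mapping to the bifunction.

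Their three continuity notions can be compared in one picture. Suppose that the constraint set at a point is $K$, and that the constraint sets along a sequence approaching this point converge to $L$. Upper semicontinuity requires $L\subset K$. Lower semicontinuity requires $K\subset L$. Sub-lower semicontinuity permits any pair with $K\cap L\neq\emptyset$. This suggests a question which does not seem to have been considered: *which pairs $(K,L)$ can be permitted in an existence theorem?*

Several results already go beyond a single kind of semicontinuity. Saveliev [9] unifies the Kakutani and Browder theorems through abstract convexity. Mixed semicontinuous mappings [10] are lower semicontinuous on an open set and upper semicontinuous off it. The continuous inclusion property of He and Yannelis [11] assumes that suitable local selections exist. These results do not decide which pairs are admissible, and the existence of a selection is the main point to be proved here.

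In this paper, we show that, on compact convex sets and under the regularity assumptions listed in the abstract, the admissible pairs are exactly those for which $K\cup L$ is convex. Neither set needs to contain the other, and no assumption is made on the location of the discontinuities. Section 2 introduces the corresponding notion of continuity. In Sect. 3, we prove an intersection theorem whose constants depend neither on the space nor on the number of sets, and we derive a selection theorem. Section 4 contains an existence result extending [7, Theorem 4.1], the characterization of the admissible pairs, and an application to generalized games. Section 5 deals with the remaining pairs and determines the worst-case order of the error they cause.

## 2 Notations and Preliminaries

Throughout, $E$ is a real Banach space, $C$ and $Y$ are nonempty compact convex subsets of $E$, and $X$ is a metric space. We write $d(y,S)$ for the distance from $y$ to $S$. The family $\mathcal K(Y)$ of nonempty closed convex subsets of $Y$ is compact for the Hausdorff distance $h$.

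Given $A:C\rightrightarrows C$ and $\Phi:C\times C\to\mathbb R$, the *quasi-equilibrium problem* is

$$\text{find } x^*\in A(x^*)\text{ such that }\Phi(x^*,y)\ge0\quad\forall y\in A(x^*).\tag{QEP}$$

Its *marginal function* and *optimality set* are

$$m(x):=\inf_{y\in A(x)}\Phi(x,y),\qquad M:=\{x\in C:m(x)\ge0\}.$$

Thus the solution set is $\operatorname{fix}(A)\cap M$, where $\operatorname{fix}(A):=\{x:x\in A(x)\}$. For $\varepsilon>0$, put

$$A_\varepsilon(x):=\{y\in C:d(y,A(x))<\varepsilon\},$$

and let $M_\varepsilon$ be the optimality set associated with $A_\varepsilon$. As in [7,8], an *$\varepsilon$-solution* is a point of $\operatorname{cl}(\operatorname{fix}(A_\varepsilon))\cap M_\varepsilon$.

We call $\Phi$ a *Ky Fan bifunction* iff it is upper semicontinuous in its first variable, quasi-convex in its second variable, and nonnegative on the diagonal. A *Kakutani selection* of a mapping $A$ is an upper semicontinuous mapping $S$ with nonempty compact convex values $S(x)\subset A(x)$.

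We use two classical facts. A mapping $C\rightrightarrows C$ with nonempty convex values has a fixed point if it is upper semicontinuous with closed values (the Kakutani theorem [12]). It also has one if its fibers are open (the Fan–Browder theorem [13]).

For nonempty convex sets $K,L\subset E$, define

$$\kappa(K,L):=\sup\{d(z,K\cup L):z\in\operatorname{conv}(K\cup L)\}.$$

This is the measure of nonconvexity [14] of $K\cup L$. Note that $\operatorname{conv}(K\cup L)$ is the union of the segments $[p,q]$ with $p\in K$ and $q\in L$.

**Lemma 2.1** *Let $K,L,L'$ be nonempty convex subsets of $E$.*

1. *If $d(p,K)\le s$ and $d(q,L)\le s$, then $d(z,K\cup L)\le s+\kappa(K,L)$ for every $z\in[p,q]$.*
2. *If the sets are compact, then $|\kappa(K,L)-\kappa(K,L')|\le2h(L,L')$.*
3. *If $K$ and $L$ are compact, there is a segment $I$ meeting both of them such that*
$$\max\{d(w,K),d(w,L)\}\ge\kappa(K,L)\quad\forall w\in I.$$

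*Proof* The first assertion follows from the convexity of the distance to $\operatorname{conv}(K\cup L)$. For the second, replacing $L$ by $L'$ moves both the union and its convex hull by at most $h(L,L')$.

For the third, let the supremum defining $\kappa(K,L)$ be attained at $z\in I=[p,q]$, where $p\in K$ and $q\in L$. The function $d(\cdot,K)$ is convex, nonnegative and zero at $p$, so it is nondecreasing from $p$ to $q$. Hence it is at least $\kappa(K,L)$ on $[z,q]$. Symmetrically, $d(\cdot,L)\ge\kappa(K,L)$ on $[p,z]$. □

Let $A:X\rightrightarrows E$ have nonempty convex values. We put

$$\kappa_A(x):=\limsup_{x'\to x}\kappa(A(x),A(x')),$$

where $x'=x$ is allowed. We say that $A$ is *convexly continuous* iff $\kappa_A(x)=0$ for every $x\in X$.

For $A:X\to\mathcal K(Y)$, a set $L\in\mathcal K(Y)$ is a *limit value* of $A$ at $x$ iff $h(A(x_n),L)\to0$ for some sequence $x_n\to x$. In particular, $A(x)$ is a limit value. If $L\ne A(x)$, the ordered pair $(A(x),L)$ is a *jump* of $A$.

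By the compactness of $\mathcal K(Y)$ and Lemma 2.1(2), such a mapping is convexly continuous if and only if each of its jumps has a convex union. Compactness also shows that, at a point $x$, the mapping $A$ is

1. upper semicontinuous if and only if every limit value is contained in $A(x)$;
2. lower semicontinuous if and only if every limit value contains $A(x)$;
3. sub-lower semicontinuous if and only if the limit values have a common point.

Here sub-lower semicontinuity at $x$ means that, for each $\varepsilon>0$, some $z\in A(x)$ satisfies $d(z,A(x'))<\varepsilon$ for all $x'$ near $x$.

*Example 2.1* Suppose that a jump exchanges two closed convex constraints which no point of $C$ violates simultaneously. Then its union is $C$, although in general neither set contains the other.

Jumps without inclusion may occur everywhere. On $C=[-3,3]$, let $A(x)=[1,2]$ for rational $x<0$, and $A(x)=[2,3]$ for irrational $x<0$. Put $A(0)=[-2,2]$, and $A(x)=-A(-x)$ for $x>0$. This mapping is convexly continuous. It is nowhere upper semicontinuous, nowhere lower semicontinuous, and not sub-lower semicontinuous at $0$.

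## 3 Existence of Selections: An Intersection Theory Approach

If finitely many nonempty compact convex sets have pairwise convex unions, then all their unions are convex. The theorem of Klee [15] and Berge [16] then gives a common point by induction. We need a stable version of this fact, independent of the dimension and of the number of sets.

Such independence is not automatic. Approximately convex sets can be arbitrarily far from their convex hulls [17], and dimension-free Helly theorems fail in some Banach spaces [18]. Our argument combines the minimax theorem with the familiar halving argument for dominating sets in tournaments.

**Lemma 3.1** *Let $K_1,\dots,K_k$ be nonempty convex subsets of $E$ with $\kappa(K_i,K_j)\le\eta$ for all $i,j$. Suppose that $y,p_1,\dots,p_k\in E$ satisfy*

$$d(p_i,K_i)\le s,\qquad\|p_i-y\|\le R\qquad\forall i.$$

*Then there exist $w,p_1',\dots,p_k'$ in $W:=\operatorname{conv}\{p_1,\dots,p_k\}$ such that, with $y'=(y+w)/2$,*

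$$d(p_i',K_i)\le s+2\eta,\qquad\|p_i'-y'\|\le\tfrac34R\qquad\forall i.$$

*Proof* We may assume that $y=0$, so that $\|w\|\le R$ on $W$. Consider the compact convex sets

$$U_i:=\{w\in W:d(w,K_i)\le s+\eta\},\qquad V_i:=\{w\in W:d(w,K_i)\le s+2\eta\},$$

both of which contain $p_i$. By Lemma 2.1(1), the segment $[p_i,p_j]$ lies in $U_i\cup U_j$. Since it is connected,

$$U_i\cap U_j\ne\emptyset\quad\forall i,j.\tag{1}$$

The functions $g_j(w):=d(w/2,V_j)$ are continuous, convex and bounded by $3R/2$ on $W$. Write $i\to j$ iff $g_j\le R/2$ on $U_i$.

We claim that $i\to j$ or $j\to i$ for all $i,j$, including $i=j$. Otherwise, there are $p\in U_i$ and $q\in U_j$ with $g_j(p)>R/2$ and $g_i(q)>R/2$. The point $(p+q)/2\in W$ is within $R/2$ of both $p/2$ and $q/2$. Hence it belongs neither to $V_j$ nor to $V_i$, contrary to Lemma 2.1(1).

Now let $\lambda$ be a probability vector on $\{1,\dots,k\}$. For every nonempty set $J$ of indices, the claim gives

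$$\sum_{i\in J}\lambda_i\,\lambda(\{j\in J:i\to j\})\ge\tfrac12\lambda(J)^2.$$

Therefore some $i\in J$ satisfies $\lambda(\{j\in J:i\to j\})\ge\lambda(J)/2$. Apply this first to all the indices, obtaining $i$. Apply it next to the set of those $j$ for which $i\to j$ fails, obtaining $l$; if that set is empty, take $l=i$. The indices $j$ for which both $i\to j$ and $l\to j$ fail have total weight at most $1/4$. By (1), we can choose $w\in U_i\cap U_l$, and then

$$\sum_j\lambda_jg_j(w)\le\frac R2+\frac14\Big(\frac{3R}2-\frac R2\Big)=\frac{3R}4.$$

Since $\lambda$ is arbitrary, the minimax theorem [19] yields $w\in W$ with $g_j(w)\le3R/4$ for every $j$. Take for $p_j'$ a point of $V_j$ nearest to $w/2$. □

**Theorem 3.1** *Let $\eta>0$, and let $K_1,\dots,K_k$ be nonempty convex subsets of $E$ with $\kappa(K_i,K_j)\le\eta$ for all $i,j$.*

1. *If $d(y,K_i)<R$ for every $i$, there exists $y'\in\operatorname{conv}(\{y\}\cup\bigcup_iK_i)$ such that*
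$$\|y'-y\|\le4R\quad\text{and}\quad d(y',K_i)<16\eta\quad\forall i.$$
2. *If $p_i\in K_i$ and $\|p_i-p_j\|\le\Delta$ for all $i,j$, then for every integer $n\ge0$ there exists $y\in\operatorname{conv}\{p_1,\dots,p_k\}$ such that*
$$d(y,K_i)\le2n\eta+(3/4)^n\Delta\quad\forall i.$$

*Proof* For the first assertion, put $y_0=y$ and $R_n=(7/8)^nR$. Suppose that $d(y_n,K_i)<R_n$ for every $i$, and that $R_n>16\eta$. Choose $p_i\in K_i$ within $R_n$ of $y_n$, and apply Lemma 3.1 with $s=0$. We obtain $y_{n+1}$ in the required convex hull, with $\|y_{n+1}-y_n\|\le R_n/2$ and

$$d(y_{n+1},K_i)\le\tfrac34R_n+2\eta<R_{n+1}\quad\forall i.$$

Stop at the first $n$ with $R_n\le16\eta$. The total displacement is at most $\sum_nR_n/2=4R$.

For the second assertion, start from $y=p_1$, $s=0$ and $R=\Delta$. Apply Lemma 3.1 $n$ times, each time to the points produced by the preceding step. All these points stay in $\operatorname{conv}\{p_1,\dots,p_k\}$, and at the end $s=2n\eta$ and $R=(3/4)^n\Delta$. □

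The bound on the displacement allows a successive approximation of the kind introduced by Michael [20].

**Theorem 3.2** *Let $X$ be a metric space, and let $A:X\rightrightarrows E$ be convexly continuous with nonempty compact convex values. Then $A$ has a Kakutani selection.*

*Proof* For each $z\in X$, choose a nonincreasing sequence of positive numbers $r_n(z)$, $n\ge1$, such that $\kappa(A(z),A(x))\le2^{-n}$ whenever $d(x,z)<2r_n(z)$. The sets

$$Z_n(x):=\{z\in X:d(x,z)<r_n(z)\}$$

contain $x$ and decrease with $n$. If $z,z'\in Z_n(x)$, then $d(z,z')<2\max\{r_n(z),r_n(z')\}$. Since $\kappa$ is symmetric,

$$\kappa(A(z),A(z'))\le2^{-n}\quad\forall z,z'\in Z_n(x).\tag{2}$$

Define

$$S(x):=\{y\in E:d(y,A(z))\le144\cdot2^{-n}\text{ for all }n\ge1\text{ and }z\in Z_n(x)\}.$$

This set is closed and convex. Taking $z=x$ shows that $S(x)\subset A(x)$.

To prove that $S(x)\ne\emptyset$, let $F\subset X$ be finite with $x\in F$. By (2) and Theorem 3.1(1), we can choose successively points $y_n$ such that

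$$d(y_n,A(z))<16\cdot2^{-n}\quad\forall z\in F\cap Z_n(x),\qquad\|y_{n+1}-y_n\|\le64\cdot2^{-n}.$$

They converge to a point $y\in A(x)$ with $\|y-y_n\|\le128\cdot2^{-n}$. Thus $y$ satisfies all the inequalities defining $S(x)$ in which $z\in F$. Since $A(x)$ is compact and $F$ is arbitrary, $S(x)\ne\emptyset$.

Finally, let $x_j\to x$ and $v_j\in S(x_j)$. If $z\in Z_n(x)$, then $z\in Z_n(x_j)$ for large $j$, and so

$$\limsup_{j\to\infty}d(v_j,A(z))\le144\cdot2^{-n}.\tag{3}$$

With $z=x$, this gives $d(v_j,A(x))\to0$. Hence $(v_j)$ has a cluster point, which belongs to $S(x)$ by (3). This proves that $S$ is upper semicontinuous. □

Convex continuity survives the addition of a strictly feasible convex constraint.

**Lemma 3.2** *Let $A:X\to\mathcal K(Y)$ be convexly continuous, and let $g:X\times Y\to\mathbb R$ be continuous and convex in its second variable. Then*

$$A^g(x):=\{y\in A(x):g(x,y)\le0\}$$

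*is convexly continuous on the subspace $X^g:=\{x:\min_{y\in A(x)}g(x,y)<0\}$.*

*Proof* Let $x_n\to x$ in $X^g$ and $A^g(x_n)\to L'$. Passing to a subsequence, we may assume that $A(x_n)\to L$. The set

$$Z:=\{y\in A(x)\cup L:g(x,y)\le0\}$$

is convex and contains the closed set $A^g(x)\cup L'$.

A point $y\in L$ with $g(x,y)<0$ is a limit of points $y_n\in A(x_n)$, and $g(x_n,y_n)<0$ for large $n$. Hence $y\in L'$. Thus $A^g(x)\cup L'$ contains $\{y\in Z:g(x,y)<0\}$. The latter set is nonempty, and therefore dense in $Z$ by convexity. It follows that $A^g(x)\cup L'=Z$. □

This stability characterizes the notion.

**Proposition 3.1** *A mapping $A:X\to\mathcal K(Y)$ is convexly continuous if and only if $A^g$ has a Kakutani selection on $X^g$ for every $g$ as in Lemma 3.2.*

*Proof* If $A$ is convexly continuous, apply Lemma 3.2 and Theorem 3.2.

Conversely, suppose that $x_n\to x$, $A(x_n)\to L$ and $c:=\kappa(A(x),L)>0$. Take the segment $I$ of Lemma 2.1(3), and put $g(x',y)=d(y,I)-c/2$. Then $x\in X^g$, and $x_n\in X^g$ for large $n$. If $S$ were a Kakutani selection of $A^g$, points $y_n\in S(x_n)$ would have a cluster point $y\in S(x)\cap L$. Thus $y\in A(x)\cap L$ and $d(y,I)\le c/2$, contrary to the choice of $I$. □

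## 4 Existence of Solutions: The Admissible Jumps

We first obtain selections subject to a strict quasi-convex inequality. The result is an exact counterpart of the approximate selection lemma [7, Lemma 5.2].

**Lemma 4.1** *Let $F$ be a closed subset of a compact metric space $X$, and let $A:X\to\mathcal K(Y)$ be convexly continuous. Let $\Psi:F\times Y\to\mathbb R$ satisfy the following conditions:*

1. *$\Psi$ is upper semicontinuous on $F\times Y$ and quasi-convex in its second variable;*
2. *for every $x\in F$, the function $\Psi(x,\cdot)$ takes a negative value on each limit value of $A$ at $x$.*

*Then $A$ has a Kakutani selection $S$ such that $\Psi(x,y)<0$ whenever $x\in F$ and $y\in S(x)$.*

*Proof* The set $N:=\{(x,y)\in F\times Y:\Psi(x,y)\ge0\}$ is compact. We claim that each $z\in X$ has an open neighborhood $U_z$ and a set $Q_z\in\mathcal K(Y)$ such that

$$(U_z\times Q_z)\cap N=\emptyset,\qquad A(x)\cap Q_z\ne\emptyset\quad\forall x\in U_z.\tag{4}$$

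For $z\notin F$, take $U_z=X\setminus F$ and $Q_z=Y$.

For $z\in F$, the set $P:=\{y\in Y:\Psi(z,y)<0\}$ is nonempty, convex and open in $Y$. Write it as the union of a sequence of relatively open balls $O_n$ with $\operatorname{cl}(O_n)\subset P$. The sets

$$Q^n:=\operatorname{conv}\big(\operatorname{cl}(O_1)\cup\dots\cup\operatorname{cl}(O_n)\big)$$

are compact convex subsets of $P$. One of them meets $A(x)$ for all $x$ near $z$. Otherwise, we could find $x_n\to z$ with $A(x_n)\cap Q^n=\emptyset$. A subsequence of $(A(x_n))$ would then converge to a limit value missing every $O_j$, contrary to the second condition. Let $Q_z$ be such a set $Q^n$. Since $\{z\}\times Q_z$ and $N$ are disjoint compact sets, (4) holds for a sufficiently small $U_z$.

Choose a finite subcover $U_{z_1},\dots,U_{z_k}$ of $X$ and a subordinate partition of unity $(\pi_j)$. Put

$$Q(x):=\sum_{j=1}^k\pi_j(x)Q_{z_j}.$$

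The mapping $Q:X\to\mathcal K(Y)$ is Hausdorff continuous. By (4) and the convexity of $A(x)$, the set $Q(x)$ meets $A(x)$. By (4) and quasi-convexity, the graph of $Q$ misses $N$. Hence there is $\delta>0$ such that $d(y,Q(x))>\delta$ for all $(x,y)\in N$.

Apply Lemma 3.2 to $g(x,y)=d(y,Q(x))-\delta$, for which $X^g=X$. By Theorem 3.2, the mapping $A^g$ has a Kakutani selection, and its graph misses $N$. □

**Theorem 4.1** *Let $C$ be a nonempty compact convex subset of a Banach space, $A:C\to\mathcal K(C)$ and $\Phi:C\times C\to\mathbb R$. Assume that*

1. *$A$ is convexly continuous and $\operatorname{fix}(A)$ is closed;*
2. *for every $x\in\operatorname{fix}(A)$, the function $\Phi(x,\cdot)$ is quasi-convex and $\Phi(x,x)\ge0$;*
3. *the restriction of $\Phi$ to $\operatorname{fix}(A)\times C$ is upper semicontinuous;*
4. *if $x\in\operatorname{fix}(A)$ and $m(x)<0$, then $\Phi(x,\cdot)$ takes a negative value on each limit value of $A$ at $x$.*

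*Then* (QEP) *has a solution.*

*Proof* Otherwise, Lemma 4.1 applies with $X=Y=C$, $F=\operatorname{fix}(A)$ and $\Psi=\Phi$. The resulting selection has a fixed point $x$ by the Kakutani theorem. Then $x\in\operatorname{fix}(A)$ and $\Phi(x,x)<0$, a contradiction. □

*Remark 4.1* The fourth assumption is a transfer condition in the spirit of [21]. It holds wherever $A$ is lower semicontinuous. Hence Theorem 4.1, applied on the closed convex hull of the compact set containing the values, includes [7, Theorem 4.1]. We do not cover the nonclosed values allowed in [4–6].

The assumption also holds at $x$ if $\Phi$ is continuous and $m$ is upper semicontinuous at $x$. Indeed, let $x_n\to x$ and $A(x_n)\to L$. Minimizers of $\Phi(x_n,\cdot)$ on $A(x_n)$ have a cluster point $y\in L$, and $\Phi(x,y)\le\limsup_n m(x_n)\le m(x)<0$.

*Remark 4.2* Take $C=[0,1]$ and $\Phi(x,y)=x-y$. Let $A(x)=C$ for $x<1/2$, and $A(x)=\{0\}$ for $x>1/2$. With $A(1/2)=C$, only the fourth assumption fails. With $A(1/2)=\{0\}$, only the closedness of $\operatorname{fix}(A)$ fails. In both cases there is no solution, so neither assumption can be dropped.

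To isolate the effect of the jumps, we exclude these two obstructions. Call (QEP) *regular* iff

1. $A$ takes its values in $\mathcal K(C)$, and $\operatorname{fix}(A)$ is closed, possibly empty;
2. $\Phi$ is continuous, convex in its second variable, and zero on the diagonal;
3. the marginal function $m$ is continuous.

We can now answer the question of the introduction.

**Theorem 4.2** *Let $C$ be a nonempty compact convex subset of a Banach space, and let $\mathcal R\subset\mathcal K(C)\times\mathcal K(C)$. The following assertions are equivalent:*

1. *$K\cup L$ is convex for every $(K,L)\in\mathcal R$;*
2. *every regular problem* (QEP) *whose constraint mapping has all its jumps in $\mathcal R$ has a solution;*
3. *every such problem satisfies*
$$\inf_{x\in C}\big(d(x,A(x))+\max\{-m(x),0\}\big)=0.$$

*Proof* The first assertion implies the second by Theorem 4.1 and Remark 4.1. The second clearly implies the third.

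Suppose that $(K,L)\in\mathcal R$ has a nonconvex union, so that $\kappa(K,L)>0$. Let $I$ be the segment of Lemma 2.1(3), and define

$$A(x):=\begin{cases}K,&\text{if }d(x,K)\ge d(x,L),\\L,&\text{otherwise,}\end{cases}\qquad\Phi(x,y):=d(y,I)-d(x,I).$$

The set on which $A$ equals $L$ is open, so $(K,L)$ is the only possible jump. Moreover,

$$d(x,A(x))=\max\{d(x,K),d(x,L)\},\tag{5}$$

and hence $\operatorname{fix}(A)=K\cap L$. Both values of $A$ meet $I$, so $m(x)=-d(x,I)$. The problem is therefore regular.

The function (5) is $1$-Lipschitz and at least $\kappa(K,L)$ on $I$. Consequently,

$$d(x,A(x))+\max\{-m(x),0\}\ge\kappa(K,L)\quad\forall x\in C,$$

and the third assertion fails. □

*Remark 4.3* The theorem concerns classes of jumps; an individual problem with other jumps may still be solvable. If $K\cap L\ne\emptyset$, the mapping in the proof has a constant selection and is sub-lower semicontinuous. Yet there is no $\varepsilon$-solution for $\varepsilon<\kappa(K,L)$. All the hypotheses of [7, Theorem 5.1] hold in this example except the linking condition 4(b). That condition therefore cannot be replaced by continuity of the marginal functions.

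A product of convexly continuous mappings need not be convexly continuous. Nevertheless, Lemma 4.1 can be applied to each player of a game separately.

**Corollary 4.1** *Let $C=C_1\times\dots\times C_k$ be a product of nonempty compact convex subsets of Banach spaces. Assume that*

1. *each $A_i:C\to\mathcal K(C_i)$ is convexly continuous;*
2. *each $f_i:C\to\mathbb R$ is continuous and quasi-convex in $x_i$;*
3. *the set $D:=\{x:x_i\in A_i(x)\ \forall i\}$ is closed;*
4. *each function $v_i(x):=\min_{y_i\in A_i(x)}f_i(y_i,x_{-i})$, defined on $C$, is upper semicontinuous at every point of $D$.*

*Then there is a generalized Nash equilibrium, that is, a point $x\in D$ with $f_i(x)=v_i(x)$ for every $i$.*

*Proof* Otherwise, the relatively open sets $\{x\in D:v_i(x)<f_i(x)\}$ cover $D$. Shrink them to a closed cover $F_1,\dots,F_k$. By the argument of Remark 4.1, Lemma 4.1 applies to $A_i$, $F_i$ and

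$$\Psi_i(x,y_i):=f_i(y_i,x_{-i})-f_i(x).$$

The product of the resulting selections has a fixed point $x$. This point belongs to $D$, hence to some $F_i$. Then $0=\Psi_i(x,x_i)<0$, a contradiction. □

## 5 Existence of Approximate Solutions: The Cost of the Other Jumps

We now allow jumps whose unions are only approximately convex. The values of $A$ need not be closed, and no joint semicontinuity of $\Phi$ is required.

**Theorem 5.1** *Let $C$ be a nonempty compact convex subset of a Banach space, and let $\eta>0$. Suppose that $A:C\rightrightarrows C$ has nonempty convex values and that $\kappa_A\le\eta$ on $C$.*

1. *For every $\varepsilon>16\eta$, the set $\operatorname{fix}(A_\varepsilon)$ is nonempty.*
2. *If $\Phi$ is a Ky Fan bifunction and $\Delta\ge\max\{\eta,\operatorname{diam}C\}$, then*
$$\operatorname{cl}(\operatorname{fix}(A_\varepsilon))\cap\operatorname{cl}(M)\ne\emptyset\qquad\forall\,\varepsilon>\eta\Big(3+7\ln\frac\Delta\eta\Big).$$

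*In the second case, if $M$ is closed, some $x\in\operatorname{cl}(\operatorname{fix}(A_\varepsilon))$ satisfies $\Phi(x,y)\ge0$ for all $y\in A(x)$.*

*Proof* Both parts use the following construction, with parameters $\eta'>\eta$ and $\theta,\rho>0$ such that $\theta+\rho<\varepsilon$.

For $z\in C$, choose $0<r(z)<\rho$ such that $\kappa(A(z),A(x))\le\eta'$ whenever $\|x-z\|<2r(z)$. Choose $z_1,\dots,z_k$ so that the balls with centers $z_i$ and radii $r(z_i)/2$ cover $C$. Put

$$I(x):=\{i:\|x-z_i\|<r(z_i)\},\qquad J(x):=\{i:\|x-z_i\|\le r(z_i)/2\}.$$

Then $\emptyset\ne J(x)\subset I(x)$. As in (2), we have $\kappa(A(z_i),A(z_j))\le\eta'$ for $i,j\in I(x)$. For $x'$ near $x$, we also have $I(x)\subset I(x')$ and $J(x')\subset J(x)$. Hence the convex-valued mapping

$$H(x):=\bigcap_{i\in J(x)}A_\theta(z_i)$$

has open fibers. By the triangle inequality,

$$x\in H(x),\ i\in J(x)\quad\Longrightarrow\quad z_i\in\operatorname{fix}(A_\varepsilon).\tag{6}$$

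For the first part, choose $\eta'$ with $\theta:=16\eta'<\varepsilon$. Theorem 3.1(1), started at any point of $C$, shows that $H$ has nonempty values. The Fan–Browder theorem and (6) give the conclusion.

For the second part, let $n:=\lceil\ln(\Delta/\eta)/\ln(4/3)\rceil$. Since $2/\ln(4/3)<7$,

$$2n\eta+(3/4)^n\Delta\le\eta\Big(3+7\ln\frac\Delta\eta\Big)<\varepsilon.$$

Choose $\eta'>\eta$ and $\theta$ with $2n\eta'+(3/4)^n\Delta<\theta<\varepsilon$.

Suppose that the two compact sets in the statement are disjoint. Take $\rho<\varepsilon-\theta$ so small that no point of $M$ is within $2\rho$ of a point of $\operatorname{fix}(A_\varepsilon)$. For every $z\in C$, choose $p_z\in A(z)$, with $\Phi(z,p_z)<0$ if $z\notin M$. In the construction above, take $r(z)$ small enough that also

$$z\notin M,\ \|x-z\|<r(z)\quad\Longrightarrow\quad\Phi(x,p_z)<0.\tag{7}$$

The mapping

$$T(x):=H(x)\cap\operatorname{conv}\{p_{z_j}:j\in I(x)\}$$

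has convex values and open fibers. Its values are nonempty by Theorem 3.1(2). Let $x$ be a fixed point of $T$, and let $i\in J(x)$. By (6), $z_i\in\operatorname{fix}(A_\varepsilon)$. For every $j\in I(x)$, we have $\|z_j-z_i\|<2\rho$, and therefore $z_j\notin M$. Now (7) and quasi-convexity give $\Phi(x,x)<0$, a contradiction. □

The first part is a set-valued analogue of Klee's theorem on nearly continuous functions [22]. Its order is optimal. On $C=[-\eta,\eta]$, let $A(x)=\{\eta\}$ for $x\le0$ and $A(x)=\{-\eta\}$ for $x>0$. Then $\kappa_A\le\eta$, and $d(x,A(x))\ge\eta$ everywhere.

The order in the second part is optimal as well, even for a linear bifunction with a continuous marginal function.

*Example 5.1* Let $n\ge3$ and $k=2^n$. Endow $E=\mathbb R^k\times\mathbb R$ with the norm $\|(u,s)\|=k\|u\|_\infty+|s|$. Let $\Sigma$ be the simplex of probability vectors in $\mathbb R^k$, with vertices $e_i$, and put

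$$C:=\Sigma\times[0,n],\qquad K_i:=\{(u,s)\in C:u_i+1/k\ge2^{-s}\}.$$

Then $\operatorname{diam}C=k+n\le\Delta:=2^{n+1}$. Each $K_i$ is compact and convex, and it contains $(e_i,0)$ and $\Sigma\times\{n\}$.

Every $(u,s)\in\operatorname{conv}(K_i\cup K_j)$ satisfies the convex inequality $u_i+u_j+1/k\ge2^{-s}$. If, say, $u_i\ge u_j$, then $u_i+1/k\ge2^{-s-1}$, and so $(u,\min\{s+1,n\})\in K_i$. Thus $\kappa(K_i,K_j)\le1$.

Let $A(x)$ be one of the sets $K_i$ farthest from $x$. Then $\kappa_A\le\eta:=1$, and $d(x,A(x))=\max_id(x,K_i)$ is continuous. Define

$$\Phi((u,s),(v,t)):=t-s.$$

We have $m(u,s)=-s$ and $M=\Sigma\times\{0\}$. Given $(u,0)\in M$, choose $i$ with $u_i\le1/k$. For every $(v,t)\in K_i$,

$$\|(v,t)-(u,0)\|\ge k(v_i-u_i)+t\ge2^{n-t}-2+t\ge n-2.$$

Hence $d(x,A(x))\ge n-2$ on $M$. Although $A$ has exact fixed points, it follows that

$$\operatorname{cl}(\operatorname{fix}(A_\varepsilon))\cap M=\emptyset\qquad\text{whenever}\quad0<\varepsilon<n-2=\eta\Big(\log_2\frac\Delta\eta-3\Big).$$

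Finally, we let $\eta$ tend to zero.

**Corollary 5.1** *Let $A:C\rightrightarrows C$ be convexly continuous with nonempty convex values, and let $\Phi$ be a Ky Fan bifunction.*

1. *There exist $x^*\in\operatorname{cl}(M)$ and $x_n\to x^*$ such that $d(x_n,A(x_n))\to0$.*
2. *If $\varepsilon>0$ and $M_\delta$ is closed for all $0<\delta<\varepsilon$, then* (QEP) *has an $\varepsilon$-solution.*

*Proof* Theorem 5.1 applies with every $\eta>0$. Hence the nested compact sets $\operatorname{cl}(\operatorname{fix}(A_{1/n}))\cap\operatorname{cl}(M)$ are nonempty. Any point $x^*$ of their intersection satisfies the first assertion.

For the second assertion, we check that $A_\delta$ is convexly continuous. Put $c=\kappa(A(x),A(x'))$, and let $z\in\operatorname{conv}(A_\delta(x)\cup A_\delta(x'))$. By Lemma 2.1(1), there is $a\in A(x)\cup A(x')$ with $\|z-a\|<\delta+c$. The point

$$a+\frac{\delta}{\delta+c}(z-a)$$

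belongs to $A_\delta(x)\cup A_\delta(x')$ and lies within $c$ of $z$. Thus $\kappa(A_\delta(x),A_\delta(x'))\le c$.

The first assertion, applied to $A_\delta$ with $\delta<\varepsilon$, shows that $M_\delta\cap\operatorname{cl}(\operatorname{fix}(A_\varepsilon))\ne\emptyset$. These compact sets decrease as $\delta$ increases to $\varepsilon$, and $\bigcap_{\delta<\varepsilon}M_\delta=M_\varepsilon$. Any common point is an $\varepsilon$-solution. □

*Remark 5.1* If $M$ and the graph of $A$ are closed, the point $x^*$ solves (QEP). This recovers, for norm-compact sets, the existence theorem for upper semicontinuous constraints in [3]. If $A$ is lower semicontinuous, then $A_\delta$ has open fibers and $M_\delta$ is automatically closed. This recovers [8, Theorem 2.4] for bifunctions that are nonnegative on the whole diagonal.

## 6 Conclusions

For regular quasi-equilibrium problems on compact convex sets, there is a largest class of jumps that preserves solvability. It consists of the pairs with convex union. The jumps allowed by upper or lower semicontinuity all belong to this class, while sub-lower semicontinuity allows others as soon as the dimension is at least two. This explains why sub-lower semicontinuity needs a further hypothesis on the bifunction.

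When the unions fail to be convex by a small amount $\eta$, the worst-case error over all Banach spaces has order $\eta$ for feasibility alone. It has order $\eta\ln(\Delta/\eta)$ for feasibility together with optimality, in the sense of Theorem 5.1. We have not determined the best numerical constants, and our proofs do not cover weakly compact constraint sets.
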